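# Undecidability of Linear Non-Gaussian Causal Discovery from Overlapping Data Sets with Fixed Noise Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When several studies each record some of the variables of one linear non-Gaussian acyclic model, the whole causal graph can sometimes be recovered uniquely. Huang, Zhang, Gong, and Glymour (2020) gave testable sufficient conditions for this. We consider their setting in which the noise distributions are unknown non-Gaussian laws, fixed across data sets. We show that no testable condition is both sufficient and necessary there: given the exact distribution of every data set, it is *undecidable* whether these distributions determine the graph. This holds for a fixed number of variables and two variables per data set, even if the generating model has coefficients in {0,1} and noises that are mixtures of at most four Gaussians. More generally, for every recursively enumerable set $R$ of odd integers greater than 1, we construct data sets for which the possible values of one causal effect are exactly $0$ and $\pm1/n$ with $n\in R$. In the same setting, it is undecidable whether the data require a hidden confounder.

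## 1 Introduction

Different laboratories often measure different parts of one system. Some pairs of variables are then never observed together, and a variable recorded in one study acts as a hidden confounder in another. Before estimating a joint causal model, one would like to know whether the studies determine it.

Huang et al. (2020) studied this question for the linear non-Gaussian acyclic model (LiNGAM). Their Corollary 1 treats noise distributions that are fixed across data sets. It gives identifiability when every data set overlaps another, all noises are non-Gaussian, and their Assumption 2 holds. That assumption asks each overlap to contain a variable on which the total effects of all noise terms have distinct absolute values.

These conditions can be checked, but they are restrictive. For instance, the shared variable must respond to all noise terms except at most one. The natural goal is to weaken Assumption 2 until it accepts exactly the identifiable cases, while keeping it checkable.

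We prove that this goal cannot be reached. Our results concern fixed noise distributions, with competing models not confined to a parametric noise family.

- We show that the values of one causal effect compatible with bivariate Gaussian-mixture data sets can encode any recursively enumerable set. For example, the nonzero values can be exactly $\pm1/p$ for the odd primes $p$.
- We deduce that identifiability of the graph is undecidable, and that every verifiable sufficient condition misses infinitely many identifiable cases. This remains true if competing models must have smooth sub-Gaussian noises and no vanishing total effect along a directed path.
- We show that local identifiability of one effect is undecidable even with an oracle for the halting problem.
- We extend the construction to larger overlaps and to the question of whether a hidden confounder is needed.

## 2 Motivation and Related Work

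From one complete data set, a LiNGAM is identifiable (Shimizu et al. 2006). For overlapping data sets, ION (Tillman, Danks, and Glymour 2008) and COmbINE (Triantafillou and Tsamardinos 2015) search for graphs that agree with the observed conditional independences. This is a finite search, so uniqueness of its answer is decidable. Hyttinen, Eberhardt, and Hoyer (2012) gave conditions on overlapping *experiments* that are sufficient, and necessary in the worst case, for identifying a linear model. Later work considers the merging of marginal causal models (Gresele et al. 2022; Faller et al. 2024) and nonlinear additive models (Suzuki et al. 2026).

Results on neighboring problems might suggest that a complete criterion exists here too. Distributional equivalence of linear non-Gaussian graphs with latent variables has a graphical characterization (Dai et al. 2026). The closest lower bound we know is due to Dörfler et al. (2024). They showed that deciding whether a covariance matrix determines the parameters of a given linear model is hard for the universal theory of the reals. That problem is semialgebraic, and hence decidable. Undecidability is known for conditional independence implication (Li 2023; Kühne and Yashfe 2022), where no distribution is given and no linearity is imposed. We know of no earlier undecidability result for identifiability in linear causal models.

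An example shows what is different in our setting. Suppose that $r$ and $x$ are never measured together, and that

$$r\sim\tfrac12\mathcal N(-1,7)+\tfrac12\mathcal N(1,7),\qquad x\sim\tfrac12\mathcal N(-1,4)+\tfrac12\mathcal N(1,4).$$

For which $a$ can we have $x=ar+e$ with $e$ independent of $r$? Comparing variances gives $|a|<1$. Comparing moment generating functions shows that every zero of $\cosh(as)$ must be a zero of $\cosh s$. This leaves

$$a\in\{0,\pm\tfrac13,\pm\tfrac15,\pm\tfrac17,\dots\},$$

and Lemma 4 below shows that all these values occur. An unmeasured pair can therefore store an integer. We use further data sets to impose polynomial equations on such integers.

Several ingredients have precedents. Obtaining integers from trigonometric zeros, in order to apply Diophantine undecidability, goes back to Richardson (1968). Studying factors of a distribution through zeros of its transform is classical (Linnik and Ostrovskii 1977). Sturma et al. (2023) used distinct asymmetric noise laws to recognize a source in different domains, and our "tags" serve a similar purpose.

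## 3 Causal Model and Identified Sets

A LiNGAM on a finite set $V$ of variables is a system

$$X=BX+E,\qquad\text{equivalently}\qquad X=AE,\quad A=(I-B)^{-1}. \tag{1}$$

The graph of $B$ is acyclic, and the noises $e_v$ are independent and non-Gaussian. Constants count as Gaussian. The entries $b_{vy}$ and $a_{vy}$ are the direct and total effects of $y$ on $v$. Thus $a_{vv}=1$, and if $y\ne v$ and $a_{vy}\ne0$, then $y$ precedes $v$ in every causal order.

A *design* is a list of subsets covering $V$, one for each data set. An *instance* consists of a design and a generating LiNGAM with rational coefficients. Its noises are centered finite Gaussian mixtures with rational weights, means, and variances. An instance is thus a finite object that specifies the exact distribution of every data set.

A *candidate* is any LiNGAM on $V$, with any acyclic graph, real coefficients, and non-Gaussian noise laws. It is *compatible* if it gives every data set the same distribution as the generating model. A candidate uses the same noise laws for all data sets.

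The *identified set* of $b_{vy}$ is the set of its values over compatible candidates. An instance is *identifiable* if all compatible candidates have the same graph.

We will need only simple instances and well-behaved candidates.

**Definition 1.** An instance is *elementary* if:

1. its coefficients lie in $\{0,1\}$, and its graph has no directed path of length two;
2. every noise is a mixture of at most four Gaussians;
3. every data set has two variables, and these pairs form a connected graph on $V$.

**Definition 2.** A candidate is *regular* if its noises are sub-Gaussian with smooth positive densities, and $a_{vy}\neq0$ whenever there is a directed path from $y$ to $v$.

The last requirement is the faithfulness assumption of Salehkaleybar et al. (2020). The generating model of an elementary instance is regular.

## 4 Limits of Identifiability Conditions

A set is *recursively enumerable* (r.e.) if some program lists its elements. We first recall the negative solution of Hilbert's tenth problem.

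**Theorem 1** (Davis, Putnam, Robinson, and Matiyasevich; see Matiyasevich 1993). *From a program enumerating $W\subseteq\mathbb N$, one can compute an integer polynomial $P$ such that, for $N\in\mathbb N$, we have $N\in W$ if and only if $P(N,t_1,\dots,t_\nu)=0$ for some integers $t_1,\dots,t_\nu$.*

Let $\mathbb O=\{3,5,7,\dots\}$. Our main result is the following.

**Theorem 2.** *From a program enumerating $R\subseteq\mathbb O$, one can compute an elementary instance and two of its variables $r,x$ such that:*

1. *the identified set of $b_{xr}$ is $\{0\}\cup\{\pm1/n:n\in R\}$;*
2. *the generating model is the only compatible candidate with $b_{xr}=0$;*
3. *every value in the identified set is attained by a regular compatible candidate.*

*Proof Sketch.* Each unknown of a Diophantine equation is stored in an unmeasured pair, as in Section 2. Each arithmetic constraint is enforced by a measured pair with a common component of known law. A candidate must assemble this component from the noises of other variables. Matching zeros of moment generating functions determines the scales of these noises. Matching the remaining Gaussian factors then gives the constraint. Section 5 contains the complete proof. □

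Undecidability already occurs in a one-parameter family.

**Theorem 3.** *There is a computable family of elementary instances $\mathcal I_N$, $N\in\mathbb O$, with the following properties.*

1. *All instances have the same variables, coefficients, and design. They differ only in a variance parameter shared by two noise terms.*
2. *For each $N$, either the generating model is the only compatible candidate, or some regular compatible candidate has a different graph.*
3. *The set of $N$ for which $\mathcal I_N$ is identifiable is not r.e., and hence not decidable.*

By property 2, the conclusion is the same for identifiability of $B$, and it is unchanged if only regular candidates are admitted.

Call a condition on instances *verifiable* if some algorithm accepts exactly the instances satisfying it. The algorithm may run forever on the others.

**Corollary 1.** *Every verifiable sufficient condition for identifiability fails on infinitely many identifiable instances $\mathcal I_N$. No algorithm takes an elementary instance and returns the exact set of graphs of its compatible candidates.*

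*Proof.* A condition with only finitely many failures would make the set in Theorem 3 r.e. An algorithm returning the graphs would decide that set. □

Call an effect *locally identifiable* if its true value is an isolated point of its identified set.

**Corollary 2.** *Local identifiability of a given effect in an elementary instance is $\Sigma^0_2$-hard. In particular, it cannot be decided with an oracle for the halting problem.*

*Proof.* In Theorem 2, the true value $0$ is isolated exactly when $R$ is finite. Finiteness of an r.e. set is $\Sigma^0_2$-complete (Soare 1987). □

**Remark.** Our instances meet the overlap and non-Gaussianity conditions of Corollary 1 of Huang et al. (2020), but not their Assumption 2. The results concern identifiability from given distributions, and the instances have specially chosen parameters. We make no claim about generic parameters, about identifiability for all generating noise laws at once, or about candidates whose noises shift between data sets.

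## 5 Construction and Proofs

### Arithmetic Systems

Let $\mathcal U=\{0\}\cup\{n^{-2}:n\in\mathbb O\}$. This set is closed under multiplication and lies in $[0,1/9]$. Put $\hat u=u$ for $u\neq0$, and $\hat 0=1$.

A *system* has finitely many *registers*. Register $j$ has a type $\alpha_j\in\{7,9\}$ and takes a value $u_j\in\mathcal U$. There are two kinds of constraint.

- A *linear constraint* is given by a nonempty set $J$ of registers and a rational $h\in[7,9]$. It requires
$$\sum_{j\in J}(h-\alpha_j)u_j=0.$$
- A *product constraint* is given by distinct registers $m,m',k,k'$ of types $7,9,7,9$. It requires
$$u_m=u_{m'},\qquad u_k=\hat u_m\,u_{k'}.$$
Register $m$ is called a *multiplier* and may occur in no other constraint.

The zero assignment solves every system.

**Lemma 1.** *From a program enumerating $R\subseteq\mathbb O$, one can compute a system, with register 1 of type 9, such that:*

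1. *every solution other than the zero assignment has no zero coordinate;*
2. *the values of $u_1$ in these solutions are exactly $n^{-2}$, $n\in R$.*

*Proof.* Apply Theorem 1 to $\{n^2:n\in R\}$. The expression

$$(n_1^2-n_2^2+n_3^2-n_4^2)/8,\qquad n_1,\dots,n_4\in\mathbb O,$$

is always an integer. It takes every integer value, because $(2t+1)^2-(2t-1)^2=8t$ and every integer is a difference of two integers $t\geq2$.

Substitute such an expression for each integer unknown and clear denominators. This gives an integer polynomial $Q$ such that, for $n\in\mathbb O$,

$$n\in R\iff Q(n^2,n_2^2,\dots,n_L^2)=0\ \text{ for some }n_2,\dots,n_L\in\mathbb O.$$

For an integer $D$ larger than the degree of $Q$, set

$$\tilde Q(u)=(u_1\cdots u_L)^D\,Q(1/u_1,\dots,1/u_L).$$

This is a sum of nonconstant monomials with coefficients $\pm1$, allowing repetitions.

Start with registers $1,\dots,L$ of type 9. A linear constraint with $h=8$ equates a sum of type-7 values with a sum of type-9 values. In particular, one or two such constraints produce a fresh copy, of either type, of a value. Using copies and a product constraint, we can create a register holding $\hat u u'$ from values $u,u'$.

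Impose $\hat u_1u_j=\hat u_ju_1$ for $2\le j\le L$. This says exactly that $u_1,\dots,u_L$ are all zero or all nonzero. Next, compute each monomial of $\tilde Q$ in its own register, of type 7 or 9 according to its sign. Impose $\tilde Q=0$ by one linear constraint, omitted if $\tilde Q$ is the zero polynomial.

If $u_1=0$, all registers are zero. Otherwise every added register holds a nonconstant monomial in $u_1,\dots,u_L$, which lies in $\mathcal U\setminus\{0\}$. The only remaining restriction is $\tilde Q(u)=0$. □

### The Instance of a System

We describe laws by their moment generating functions (mgfs), viewed as functions of $s\in\mathbb C$. For real $\sigma$ and prime $p$, put

$$C(s)=\cosh s,\qquad G_\sigma(s)=e^{\sigma s^2/2},\qquad F_p(s)=e^{-ps/(p+1)}\,\frac{1+pe^s}{1+p}.$$

These are the mgfs of a random sign, of $\mathcal N(0,\sigma)$ when $\sigma>0$, and of a centered Bernoulli variable with odds $p$.

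The zeros of $C$ are the odd multiples of $i\pi/2$. The zeros of $F_p$ are the points $-\log p+i\pi n$ with $n$ odd. All these zeros are simple.

Let $Z_p$ be the set of nonzero real multiples of zeros of $F_p$. It avoids the imaginary axis. The sets $Z_p$ for different primes are disjoint, since a common point of $Z_p$ and $Z_{p'}$ would make $\log p/\log p'$ rational. We say that a function *carries the tag $p$* if it has a zero in $Z_p$. This property is preserved by nonzero real rescaling of the argument. We will repeatedly use the following fact, obtained by comparing real parts:

$$F_p(\zeta)=F_p(\zeta/a)=0,\ \ a\in\mathbb R\setminus\{0\}\quad\Longrightarrow\quad a=1. \tag{2}$$

We implement constraints by *checks*. A check has a register set $J$, a parameter $h$, and some *spare* variables of its own.

- A linear constraint $(J,h)$ gives one check with $|J|$ spares.
- A product constraint gives two checks with $h=8$. The first has $J=\{m,m'\}$ and two spares. The second has $J=\{m,m',k,k'\}$ and only three spares.

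Each check also has two *probe* variables $w,w'$. Assign distinct primes to all registers and probes. The generating model is given below, where $e$ denotes the variable's own noise.

| Variable | Introduced for | Equation | Noise mgf |
|---|---|---|---|
| $r_j$ | register $j$ | $r_j=e$ | $C\,G_{\alpha_j}$ |
| $x_j$ | register $j$ | $x_j=e$ | $F_{p_j}C\,G_4$ |
| $z_m$ | multiplier $m$ | $z_m=r_m+e$ | $F_{p_m}C\,G_5$ |
| $q$ | spare of a check | $q=e$ | $C\,G_h$ |
| $w$ | probe of a check | $w=\sum_{j\in J}(r_j+x_j)+e$ | $F_{p_w}G_1$ |

Variables other than probes are called *base variables*. They fall into *blocks*. The block of register $j$ consists of $r_j$, $x_j$, and $z_j$ if it exists. Each spare is a block by itself. The *blind set* $K$ of a check consists of its spares and all variables $x_j,z_j$ with $j\in J$.

The design contains:

1. every pair of base variables, except the pairs $\{r_j,x_j\}$ and $\{x_j,z_j\}$;
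2. the pair $\{w,w'\}$ of each check;
3. for each check, the pairs $\{w,v\}$, where $w$ is its first probe and $v$ is a base variable outside its blind set.

For a system with at least one constraint, this instance is elementary.

### Three Lemmas on Noise Distributions

Write $M_v$ for the mgf of the variable $v$, which is determined by the data. For a compatible candidate, write $\varphi_v$ for the mgf of its noise $e_v$.

**Lemma 2.** *In a compatible candidate, every noise is centered and sub-Gaussian. Every $\varphi_v$ is entire and has a zero, and*

$$M_v(s)=\prod_{\ell\in V}\varphi_\ell(a_{v\ell}s). \tag{3}$$

*Proof.* Each variable is centered and sub-Gaussian. By Hölder's inequality, so is each coordinate of $E=(I-B)X$. Hence $\varphi_v$ is entire of order at most two. If it had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two, and $e_v$ would be Gaussian. Equation (3) follows from independence. □

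In particular, every zero of $\varphi_v$ is a zero of $M_v$. Moreover, if $\varphi_\ell$ carries $p$ and $a_{v\ell}\ne0$, then $M_v$ carries $p$.

The next lemma collects two standard facts. Part 2 is a form of the argument of Kotlarski (1967).

**Lemma 3.** *Consider a compatible candidate.*

1. *If $y\neq v$ and $v-\kappa y$ is independent of $y$, then $a_{vy}=\kappa$ and $a_{yv}=0$.*
2. *Suppose $(w,w')$ has the law of $(Y+\eta,Y+\eta')$, where $Y,\eta,\eta'$ are independent centered finite Gaussian mixtures. Then $w=\tilde Y+\tilde\eta$ and $w'=\tilde Y+\tilde\eta'$, where $\tilde Y,\tilde\eta,\tilde\eta'$ are linear combinations of disjoint sets of noises and have the laws of $Y,\eta,\eta'$.*

*Proof.* The Darmois–Skitovich theorem states that if two linear forms in independent variables are independent, then every variable with nonzero coefficients in both is Gaussian (see Kagan, Linnik, and Rao 1973). In part 1, it gives $a_{v\ell}=\kappa a_{y\ell}$ whenever $a_{y\ell}\ne0$. Taking $\ell=y$ gives $a_{vy}=\kappa$. If $a_{yv}\ne0$, taking $\ell=v$ gives $\kappa\ne0$, which contradicts acyclicity.

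In part 2, the joint mgf is $M_\eta(s)M_{\eta'}(t)M_Y(s+t)$. Its zero set is a countable union of complex lines on which $s$, $t$, or $s+t$ is constant. If $(a_{w\ell},a_{w'\ell})\ne(0,0)$ and $\varphi_\ell(\zeta)=0$, the joint mgf vanishes on the line $a_{w\ell}s+a_{w'\ell}t=\zeta$. A line in any other direction meets that union in only countably many points. So $(a_{w\ell},a_{w'\ell})$ is a multiple of $(1,0)$, $(0,1)$, or $(1,1)$.

Grouping the noises accordingly gives the decomposition. Take logarithms of the two expressions for the joint mgf near the origin and apply $\partial_s\partial_t$. This gives $(\log M_{\tilde Y})''=(\log M_Y)''$. Both variables are centered, so their laws agree. Setting $t=0$ or $s=0$ identifies the other two laws. □

**Lemma 4.** *For $n\in\mathbb O$ and $\sigma\ge3$, the function $G_\sigma(s)C(s)/C(s/n)$ is the mgf of a smooth positive sub-Gaussian density.*

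*Proof.* Since $n$ is odd,

$$\frac{C(s)}{C(s/n)}=\sum_{\ell=0}^{n-1}(-1)^\ell e^{\mu_\ell s},\qquad \mu_\ell=\frac{n-1-2\ell}{n}\in(-1,1).$$

The function in question is therefore the transform of $(2\pi\sigma)^{-1/2}S(t)$, where

$$S(t)=\sum_{\ell=0}^{n-1}(-1)^\ell g_\ell,\qquad g_\ell=e^{-(t-\mu_\ell)^2/(2\sigma)}.$$

This signed density is smooth, has Gaussian decay, and integrates to one. It remains to prove $S(t)>0$.

The sequence $g_\ell$ is unimodal, so $\sum_\ell|g_\ell-g_{\ell+1}|=2\max_\ell g_\ell-g_0-g_{n-1}$. Also

$$2S=g_0+g_{n-1}+\sum_{\ell=0}^{n-2}(-1)^\ell(g_\ell-g_{\ell+1}).$$

Hence $S\ge g_0+g_{n-1}-\max_\ell g_\ell$. If $|t|\ge1$, the maximum occurs at an endpoint, so the bound is positive. If $|t|<1$, every $g_\ell$ lies in $(e^{-2/3},1]\subset(1/2,1]$, so it is again positive. □

### From Candidates to Solutions

**Proposition 1.** *For every compatible candidate, the numbers $u_j=b_{x_jr_j}^2$ solve the system. If they are all zero, the candidate is the generating model.*

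*Proof.* All coefficients and noises below belong to the candidate.

*Step 1: probe noises enter no other variable.* Apply Lemma 3(2) to the probes $w,w'$ of a check. Every zero of the mgf of $\tilde\eta$ lies in $Z_{p_w}$. By Lemma 2, each noise occurring in $\tilde\eta$ therefore carries $p_w$. But $M_w$ is the only marginal mgf carrying $p_w$. It follows that $\tilde\eta=e_w$, and that $a_{vw}=0$ for every $v\ne w$. The same holds for $w'$. Thus $\tilde Y$ and all base variables are combinations of base noises only.

*Step 2: the blocks.* Base variables in different blocks are measured together and are independent. By Lemma 3(1), the total effects between them vanish. In particular, $q=e_q$ for every spare.

Fix a register and drop its index. Suppose first that it is a multiplier. The pair $\{r,z\}$ gives $a_{zr}=1$ and $a_{rz}=0$.

We claim that $a_{xz}=0$. Otherwise the block has causal order $r,z,x$. Then $e_z=z-r$ has mgf $F_pCG_5$, and (2) and (3) force $a_{xz}=1$. This is impossible, because $\operatorname{Var}e_z=\operatorname{Var}x+1$.

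For every register, we now have $x=ae_r+e_x$, with $a=a_{xr}$. All zeros of $\varphi_r$ are imaginary, so (3) shows that $\varphi_x$ vanishes at every zero of $F_p$. Since $M_r$ does not carry $p$, we get $a_{rx}=0$. Hence $r=e_r$ and $b_{xr}=a$.

We have $\operatorname{Var}x\le21/4<8\le\operatorname{Var}r$, so $|a|<1$. If $a\ne0$, then $i\pi/(2a)$ is a zero of $M_x$, so $1/a$ is an odd integer. Restoring the index, we conclude that $u_j=a_j^2\in\mathcal U$ and

$$\varphi_{x_j}(s)=F_{p_j}(s)\,\frac{C(s)}{C(a_js)}\,G_{4-\alpha_ju_j}(s). \tag{4}$$

For a multiplier $m$, the variable $z_m-r_m=a_{z_mx_m}e_{x_m}+e_{z_m}$ has mgf $F_{p_m}CG_5$. By (2), there are two possibilities.

- If $a_{z_mx_m}=0$, call $z_m$ *idle*. Then $\varphi_{z_m}=F_{p_m}CG_5$.
- If $a_{z_mx_m}=1$, call $z_m$ *active*. Then
$$\varphi_{z_m}(s)=C(a_ms)\,G_{1+7u_m}(s). \tag{5}$$
Non-Gaussianity forces $a_m\ne0$, and $e_{z_m}/a_m$ has mgf $C\,G_{7+1/u_m}$.

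*Step 3: the equation imposed by a check.* Fix a check with blind set $K$. By Lemma 3(1), $a_{wr_j}=1$ for $j\in J$, and $a_{wv}=0$ for all other base variables $v\notin K$. Therefore

$$\tilde Y=\sum_{j\in J}r_j+W,\qquad W=\sum_{v\in K}a_{wv}e_v.$$

Dividing the known mgf of $\tilde Y$ by those of the $r_j$ gives

$$M_W=\prod_{j\in J}F_{p_j}C\,G_4. \tag{6}$$

Among the noises indexed by $K$, the tag $p_j$ is carried only by $e_{x_j}$, and by $e_{z_j}$ if $z_j$ exists and is idle. Their mgfs vanish at all zeros of $F_{p_j}$. By (2), each has coefficient $0$ or $1$ in $W$. These zeros are simple in (6), so exactly one has coefficient $1$.

The remaining noises indexed by $K$ are, up to scale, the spares and $e_{z_m}/a_m$ for an active $z_m$. Call these variables *fillers*. A filler $t$ has mgf $CG_{h_t}$, with $h_t=h$ for a spare and $h_t=7+1/u_m$ otherwise. Let $\gamma_t$ be its coefficient in $W$.

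Suppose that $e_{x_j}$ has coefficient $1$ for every $j\in J$. Substituting (4) into (6) gives

$$G_{\sum_t h_t\gamma_t^2}(s)\prod_tC(\gamma_ts)=G_{\sum_{j\in J}\alpha_ju_j}(s)\prod_{j\in J}C(a_js).$$

Comparing the zeros nearest the origin shows that the largest nonzero $|\gamma_t|$ equals the largest nonzero $|a_j|$. Cancel these factors and repeat. This matches the registers $j\in J$ having $u_j\ne0$ bijectively with the fillers $t(j)$ having nonzero coefficients, and $\gamma_{t(j)}^2=u_j$. The Gaussian factors then give

$$\sum_{j\in J:\ u_j\ne0}(h_{t(j)}-\alpha_j)\,u_j=0. \tag{7}$$

Suppose instead that an idle $e_{z_m}$ replaces $e_{x_m}$. Then all fillers are spares, and the same calculation gives

$$1+\sum_{j\in J\setminus\{m\}}(8-\alpha_j)u_j=0.$$

The sum has at most three terms, each of absolute value at most $1/9$. This case is therefore impossible, and (7) always holds.

*Step 4: the constraints.* For a linear constraint, all fillers are spares, so (7) is the constraint itself.

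Consider the first check of a product constraint. If the filler from $z_m$ is matched to $m$ or to $m'$, the left side of (7) is, respectively,

$$1-u_{m'}\qquad\text{or}\qquad u_m+(1/u_m-2)u_{m'}.$$

Both are positive. So only spares are used, and (7) gives $u_m=u_{m'}$.

For the second check, this equality leaves the following cases.

| Filler from $z_m$ | Left side of (7) |
|---|---|
| matched to $m$ or $m'$ | $1-u_m+u_k-u_{k'}$ |
| matched to $k'$ | $u_k+(1/u_m-2)u_{k'}$ |
| matched to $k$ | $u_k/u_m-u_{k'}$ |
| unavailable or unused | $u_k-u_{k'}$ |

The first expression is positive. So is the second, since a matched register has nonzero value. The third case gives $u_k=u_mu_{k'}$ with $u_m\ne0$.

In the fourth case $u_k=u_{k'}$. There are only three spares, so at most three of the four values are nonzero. Hence either $u_m=0$ or $u_k=u_{k'}=0$. In every possible case, $u_k=\hat u_mu_{k'}$. The system is therefore satisfied.

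Finally, suppose all $u_j$ vanish. Then every $z_m$ is idle and every filler has coefficient zero. Steps 1–3 show that $A$ and all noise laws are those of the generating model. □

### From Solutions to Candidates

**Proposition 2.** *Let $(u_j)$ be a solution with no zero coordinate, and choose $a_j=\pm\sqrt{u_j}$ with arbitrary signs. There is a regular compatible candidate with $b_{x_jr_j}=a_j$ for all $j$.*

*Proof.* Keep the noise laws of the variables $r_j$, the spares, and the probes. Give $e_{x_j}$ the mgf (4), which is valid by Lemma 4 because $4-\alpha_ju_j\ge3$. Give $e_{z_m}$ the mgf (5). Take all noises independent. They are sub-Gaussian with smooth positive densities, and they are non-Gaussian because their mgfs have zeros.

In each check, assign a distinct filler $t(j)$ to each $j\in J$. Use the spares, except that $t(k)=e_{z_m}/a_m$ in the second check of a product constraint. Define

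$$r_j=e_{r_j},\qquad q=e_q,\qquad x_j=a_jr_j+e_{x_j},\qquad z_m=r_m+e_{x_m}+e_{z_m},$$

and, for each of the two probes of a check,

$$w=\sum_{j\in J}\big(r_j+e_{x_j}+a_j\,t(j)\big)+e_w.$$

The mixing matrix $A$ is unit triangular in the order $r,q,x,z,w$. So these equations define a LiNGAM with $b_{x_jr_j}=a_j$.

We check compatibility. Different blocks are independent. By (4), $x_j$ has the required law. By (4) and (5), so does $z_m-r_m$, which is independent of $r_m$. This covers the measured pairs of base variables.

In each check, the constraints give (7), so $\sum_{j\in J}(e_{x_j}+a_jt(j))$ has mgf (6). This sum is independent of the probe noises and the base variables outside the blind set, taken jointly. The same is true of $\sum_{j\in J}x_j$ in the generating model. Hence all measured pairs containing a probe have the required laws.

It remains to check total effects. Off the diagonal, row $x_j$ of $A$ has support $\{r_j\}$, and row $z_m$ has support $\{r_m,x_m\}$. A probe row contains $r_j$ whenever it contains $x_j$, and contains $r_m,x_m$ whenever it contains $z_m$. So the support of $A$ is a transitive relation. It contains the support of $B$, which is a polynomial in $A-I$. The total effect along any directed path is therefore nonzero. □

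### Proofs of the Main Theorems

*Proof of Theorem 2.* Take the instance of the system in Lemma 1, with $r=r_1$ and $x=x_1$. By Proposition 1, a compatible candidate has $b_{xr}=0$ or $b_{xr}=\pm1/n$ with $n\in R$. If $b_{xr}=0$, then all registers vanish by Lemma 1, so the candidate is the generating model. Proposition 2 realizes all the other values by regular candidates. □

*Proof of Theorem 3.* Fix an r.e. set $R\subseteq\mathbb O$ that is not decidable, and take its system from Lemma 1. Create a non-multiplier register of type 7 holding $\hat u_1u_1=u_1^2$. Add a linear constraint on this register and register 1, with

$$h=\frac{9N^2+7}{N^2+1}.$$

The constraint reads $(h-7)u_1^2=(9-h)u_1$, which means $u_1\in\{0,N^{-2}\}$.

Let $\mathcal I_N$ be the resulting instance. Only the two spares of the last check depend on $N$. If $N\notin R$, the system has only the zero solution, and Proposition 1 shows that the generating model is the only compatible candidate. If $N\in R$, Proposition 2 gives a regular compatible candidate with the edge $r_1\to x_1$, which the generating model lacks. Thus $\mathcal I_N$ is identifiable exactly when $N\in\mathbb O\setminus R$, and this set is not r.e. □

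## 6 Extensions to Other Cases

### Larger Overlaps

Requiring more shared variables does not help. Add any fixed number of isolated variables with noise mgf $CG_1$, and record them in every data set. By Lemma 3(1), a compatible candidate has no total effect between a new variable and any other variable. The compatible candidates are therefore exactly the old ones, extended by isolated variables. Identifiability remains undecidable when every two data sets share at least a prescribed number of variables.

### Confounding Cases

So far, the union of the recorded variables has been causally sufficient. Whether this assumption is consistent with the data is also undecidable.

**Theorem 4.** *Consider bivariate data sets generated by a LiNGAM with one hidden variable, which has two children. Suppose the coefficients are rational and the noises are Gaussian mixtures with rational parameters, fixed across data sets. It is undecidable whether some LiNGAM on the observed variables alone, with fixed non-Gaussian noise laws, gives the same distributions.*

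*Proof.* Take the instance of Theorem 2 for an undecidable r.e. set $R$, and let $N\in\mathbb O$. Add the variables and data sets of a check with $J=\{1\}$, $h=8$, and one spare. Generate its probes as

$$w=r_1+\xi+e_w,\qquad w'=r_1+\xi+e_{w'},$$

where $\xi$ is an independent hidden variable with mgf $F_{p_1}C\,G_{4-N^{-2}}$.

The proof of Proposition 1 uses only the laws of the measured pairs. It applies with one change: for the new check, the right side of (6) is multiplied by $G_{-N^{-2}}$. Equation (7) for that check becomes $-u_1=-N^{-2}$. A compatible model without hidden variables therefore exists only if $N\in R$.

Conversely, if $N\in R$, take a solution with $u_1=N^{-2}$ and use the construction of Proposition 2. For the new spare $q$, the variable $e_{x_1}+a_1q$ has the law of $\xi$. The resulting model is compatible. □

### Parametric Noise Families

A restriction on the candidates can restore decidability. Suppose their noises must be Gaussian mixtures with a given bound on the number of components, as in the likelihood-based estimator of Huang et al. (2020). Two finite Gaussian mixtures agree exactly when they give the same total weight to each mean–covariance pair (Yakowitz and Spragins 1968). Compatibility, non-Gaussianity, and acyclicity are then first-order conditions on finitely many real parameters. Identifiability within this family is therefore decidable (Tarski 1951). By Theorem 3, that decision cannot always agree with identifiability among all LiNGAMs.

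## 7 Conclusions

With noise distributions that are fixed across data sets but otherwise unrestricted, overlapping bivariate data sets can impose arbitrary Diophantine conditions on the coefficients of a LiNGAM. Testable sufficient conditions for identifiability can be weakened, but none of them can cover every identifiable case. A complete and decidable criterion in this setting requires further restrictions, such as a parametric noise family.

Our construction uses a fixed number of data sets, which we have not tried to minimize. Whether two data sets already suffice for undecidability remains open.

## References

Dai, H.; Albrecht, I.; Spirtes, P.; and Zhang, K. 2026. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: Characterization and learning. In *ICLR*. arXiv:2603.04780.

Dörfler, J.; van der Zander, B.; Bläser, M.; and Liśkiewicz, M. 2024. On the complexity of identification in linear structural causal models. arXiv:2407.12528.

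Faller, P. M.; Chennuru Vankadara, L.; Mastakouri, A. A.; Locatello, F.; and Janzing, D. 2024. Self-compatibility: Evaluating causal discovery without ground truth. In *AISTATS*. arXiv:2307.09552.

Gresele, L., et al. 2022. Causal inference through the structural causal marginal problem. In *ICML*. arXiv:2202.01300.

Huang, B.; Zhang, K.; Gong, M.; and Glymour, C. 2020. Causal discovery from multiple data sets with non-identical variable sets. In *AAAI*.

Hyttinen, A.; Eberhardt, F.; and Hoyer, P. O. 2012. Causal discovery of linear cyclic models from multiple experimental data sets with overlapping variables. In *UAI*. arXiv:1210.4879.

Kagan, A. M.; Linnik, Yu. V.; and Rao, C. R. 1973. *Characterization Problems in Mathematical Statistics*. Wiley.

Kotlarski, I. 1967. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20:69–76.

Kühne, L., and Yashfe, G. 2022. On entropic and almost multilinear representability of matroids. arXiv:2206.03465.

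Li, C. T. 2023. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Transactions on Information Theory* 69(6).

Linnik, Yu. V., and Ostrovskii, I. V. 1977. *Decomposition of Random Variables and Vectors*. American Mathematical Society.

Matiyasevich, Yu. V. 1993. *Hilbert's Tenth Problem*. MIT Press.

Richardson, D. 1968. Some undecidable problems involving elementary functions of a real variable. *Journal of Symbolic Logic* 33:514–520.

Salehkaleybar, S.; Ghassami, A.; Kiyavash, N.; and Zhang, K. 2020. Learning linear non-Gaussian causal models in the presence of latent variables. *Journal of Machine Learning Research* 21. arXiv:1908.03932.

Shimizu, S.; Hoyer, P. O.; Hyvärinen, A.; and Kerminen, A. 2006. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research* 7:2003–2030.

Soare, R. I. 1987. *Recursively Enumerable Sets and Degrees*. Springer.

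Sturma, N.; Squires, C.; Drton, M.; and Uhler, C. 2023. Unpaired multi-domain causal representation learning. arXiv:2302.00993.

Suzuki, H.; Kanamori, K.; Takagi, T.; Pham, T.; Maeda, T. N.; and Shimizu, S. 2026. I-CAM-UV: Integrating causal graphs over non-identical variable sets using causal additive models with unobserved variables. In *AAAI*. arXiv:2603.03207.

Tarski, A. 1951. *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

Tillman, R. E.; Danks, D.; and Glymour, C. 2008. Integrating locally learned causal structures with overlapping variables. In *NIPS*.

Triantafillou, S., and Tsamardinos, I. 2015. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *Journal of Machine Learning Research* 16:2147–2205.

Yakowitz, S. J., and Spragins, J. D. 1968. On the identifiability of finite mixtures. *Annals of Mathematical Statistics* 39:209–214.
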